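# Rich and poor pilgrims

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pilgrim's monopoly turns a sequence of funds into a sequence of destinations by deterministic rules. With unit exponential funds the destinations are exchangeable, and $n$ pilgrims establish on the order of $\log^2 n$ hotels. We ask what the same rules do with other funds, and find that the exchangeable process is a critical point. For exponential funds of rate $w$, the number of hotels has order $n^{1-w}\log n$ if $w<1$ and order $\log\log n$ if $w>1$. A single asymptotic formula, uniform in $w$, covers both phases and two crossover windows. Neither phase requires exponential funds. For rich pilgrims the last hotel obeys a strong law governed by the upper tail of the funds, with a Hurwitz zeta constant. For poor pilgrims the constant is governed by the density of funds at zero. One hotel then holds almost every pilgrim, yet each such monopoly is eventually lost.

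## 1 Introduction

Any rule for predicting the next observation can also generate data: draw from the prediction, update, and repeat. If the rule comes from an exchangeable model and the draws are faithful to it, the output is exchangeable. It is less clear what happens when the draws are slightly but systematically biased.

Pilgrim's monopoly (Dempsey and McCullagh, 2014b) makes this question concrete because it separates the rule from the randomness. Travellers spend their funds on tolls and hotel taxes, and stop where the money runs out. The tariff is deterministic and is closely related to the Kaplan–Meier estimator. Only the funds are random, and they are taken to be unit exponential. What if the pilgrims are a little richer, or a little poorer?

The existing theory rests on exchangeability. For unit exponential funds, the hotel sizes form a regenerative composition generated by a subordinator (Gnedin and Pitman, 2005), and the number of hotels has order $\log^2 n$ (Gnedin, Pitman and Yor, 2006). Other funds destroy this representation, and to our knowledge they have not been studied.

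We show that an arbitrarily small change in the mean of the funds changes the order of growth. Rich pilgrims push the last hotel outwards at a polynomial rate. Poor pilgrims crowd towards the origin, where the dominant hotel is repeatedly displaced by a new one built in front of it. We find the constants in both phases, for broad classes of funds, and describe the transition between them.

### 1.1 Outline

Section 2 gives the rules, and Section 3 explains informally why the unit exponential is critical. Section 4 states the main results. Section 5 discusses earlier work, and Section 6 treats funds that are neither rich nor poor. Proofs are in the Appendix.

## 2 Pilgrim's monopoly with general funds

Fix $\rho>0$. The funds $X_1,X_2,\ldots$ are independent copies of a positive random variable $X$ with distribution function $G$ and tail $\bar G=1-G$. Suppose that the first $n$ pilgrims have stopped at $T_1,\ldots,T_n$. Each distinct destination is a hotel. Write

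$$R_n(t)=\#\{i\le n:T_i>t\},\qquad D_n(t)=n-R_n(t),$$

$$a_n=\rho+n,\qquad b_n(t)=\rho+R_n(t).$$

The next pilgrim pays tolls at rate $1/b_n(t)$, and a hotel at $t$ charges him $\log\{b_n(t-)/b_n(t)\}$. The taxes telescope, so the total charge on $(0,t]$ is

$$H_n(t)=A_n(t)+\log\frac{a_n}{b_n(t)},\qquad A_n(t)=\int_0^t\frac{ds}{b_n(s)}\le\frac{t}{b_n(t)}. \tag{2.1}$$

He stops at $T_{n+1}=\inf\{t:H_n(t)\ge X_{n+1}\}$. With $\mathcal F_n=\sigma(X_1,\ldots,X_n)$,

$$\operatorname{pr}(T_{n+1}>t\mid\mathcal F_n)=\bar G(H_n(t)). \tag{2.2}$$

If $X$ has density $g$, he founds a new hotel in $dt$ with conditional probability $g(H_n(t))\,dt/b_n(t)$.

Unit exponential funds give the original process, whose predictive survival function is $e^{-H_n}$. Exponential funds of rate $w$ give $e^{-wH_n}$, a proportional-hazards distortion of every prediction.

Put

$$\zeta_s(n)=\sum_{j=0}^{n-1}(\rho+j)^{-s},$$

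so that $\zeta_s(\infty)$ is the Hurwitz zeta function. We study the number of hotels $K_n$, the position $M_n=\max_{i\le n}T_i$ of the last hotel, and the total tolls $Z_n=\int_0^\infty\zeta_1(R_n(t))\,dt$.

## 3 Illustration by an urn

This section is heuristic. Fix $t$, and put $r_n=b_n(t)/a_n$ and $\phi(u)=\bar G(-\log u)$. If tolls are ignored, the next pilgrim passes $t$ with probability $\phi(r_n)$. This is a nonlinear urn with mean motion

$$\frac{dr}{d\log n}=\phi(r)-r .$$

For unit exponential funds $\phi(u)=u$, and every proportion is an equilibrium. For rate $w$ we have $\phi(u)=u^w$, so the mass drifts to infinity if $w<1$ and to the origin if $w>1$.

The urn gives the direction of motion but not the number of hotels. In both phases most hotels are founded in a region that moves with $n$, so the count requires control of all locations together.

## 4 Key behavior

### 4.1 Number of hotels and hotel sizes

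Let $\log^+x=\log\max(x,1)$, and define

$$k_n(w)=\frac1{\zeta_{1+w}(\infty)}\sum_{j=1}^n\frac{\log j}{j^w}+\frac{w}{w-1}\log^+\{(w-1)\log n\},$$

where the second term is zero for $w\le1$.

**Theorem 4.1.** *For exponential funds of rate $w$,*

$$K_n/k_n(w)\to1\qquad\text{and}\qquad wZ_n/k_n(w)\to1$$

*in probability, uniformly for $w$ in compact subsets of $(0,\infty)$.*

The proof is in Appendix A.4. Uniformity allows $w$ to vary with $n$, which gives the following regimes.

| Rate of the funds | Asymptotic number of hotels |
|---|---|
| $w<1$ fixed | $\dfrac{n^{1-w}\log n}{(1-w)\,\zeta_{1+w}(\infty)}$ |
| $w=1+\theta/\log n$, $\theta\in\mathbb R$ | $\dfrac{\log^2n}{\zeta_2(\infty)}\displaystyle\int_0^1ue^{-\theta u}\,du$ |
| $w=1+\theta/\log\log n$, $\theta>0$ | $\left\{\dfrac1{\theta^2\zeta_2(\infty)}+\dfrac1\theta\right\}(\log\log n)^2$ |
| $w>1$ fixed | $\dfrac{w}{w-1}\log\log n$ |

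By Theorems 4.3 and 4.4 below, the first and last rows hold almost surely.

**Proposition 4.2.** *Let the funds be exponential with fixed rate $w<1$, and let $K_{n,d}$ count the hotels with $d$ residents. For $0<x<1$ and $d\ge1$, in probability,*

$$R_n(xM_n)/n\to(1-x)^{1/(1-w)},\qquad K_{n,d}/M_n\to1/d .$$

Thus the $1/d$ law for small blocks, familiar from the Ewens sampling formula, survives the loss of exchangeability. The proof is in Appendix A.5.

### 4.2 Rich pilgrims

**Theorem 4.3.** *The following hold almost surely.*

1. *If $Ee^X<\infty$, then $M_n$ is bounded. Otherwise $M_n\to\infty$.*

2. *Suppose that $Ee^X=\infty$ and that, for some $0<w\le1$ and every $y$, $\bar G(x+y)/\bar G(x)\to e^{-wy}$ as $x\to\infty$. Then*
$$M_n\sim\frac{E\min(e^X,n)}{w\,\zeta_{1+w}(\infty)} .$$

3. *Suppose that $X$ has a bounded density with $g(x)/\bar G(x)\to w\in(0,1)$ as $x\to\infty$. Then*
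$$K_n\sim wM_n\log n\sim\frac{n\,\bar G(\log n)\log n}{(1-w)\,\zeta_{1+w}(\infty)} .$$

For example, take $\rho=1$ and exponential funds of mean two. Then $M_n\sim4\sqrt n/\zeta(3/2)$ and $K_n\sim2\sqrt n\log n/\zeta(3/2)$, where $\zeta$ is the Riemann zeta function. The proof is in Appendix A.2.

**Remark 1.** The zeta constant comes from an exact identity. Let $s_0\ge\cdots\ge s_{n-1}$ be the first $n$ destinations in decreasing order. For exponential funds of any rate $w$,

$$\sum_{j=0}^{n-1}\frac{s_j}{(\rho+j)^{1+w}}-\frac{\zeta_w(n)}{w}$$

is a mean-zero martingale in $n$. It is also the terminal value of a second martingale, indexed by position along the road. Both facts are proved in Lemma A.3.

### 4.3 Poor pilgrims

**Theorem 4.4.** *Suppose that $\bar G(x)<e^{-x}$ for all $x>0$. Suppose also that $X$ has a density satisfying $g(x)\le Ce^{-\alpha x}$ for some $\alpha>1$, and $g(x)=w+O(x)$ as $x\downarrow0$ for some $w>1$. Then:*

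1. *$K_n\sim\dfrac{w}{w-1}\log\log n$ almost surely.*

2. *$T_n\to0$ almost surely. In particular, every hotel receives only finitely many residents.*

3. *The fraction of the first $n$ pilgrims in the largest hotel tends to one in probability. The position of that hotel, multiplied by $\log n$, converges in distribution to an exponential variable of rate $w-1$.*

The proof is in Appendix A.3.

**Remark 2.** Parts 2 and 3 show that the monopoly changes hands infinitely often. The constants do not involve $\rho$, and they depend on the funds only through $g(0+)$. For $0<\theta<1$, funds uniform on $(0,\theta)$ and exponential funds of mean $\theta$ both give $K_n\sim(1-\theta)^{-1}\log\log n$.

## 5 Connections with the literature

### 5.1 Survival processes and regenerative compositions

At $w=1$ the process is the harmonic process of Dempsey and McCullagh (2014a), directed by a beta process (Hjort, 1990). Its Lévy measure $e^{-\rho z}dz/(1-e^{-z})$ has first moment $\zeta_2(\infty)$. Theorem 11 of Gnedin, Pitman and Yor (2006) shows that $K_n$ is then asymptotically normal, with centering $\log^2n/\{2\zeta_2(\infty)\}$ and scale of order $\log^{3/2}n$. Gnedin and Iksanov (2012) treat more general subordinators. The case $w=1$ of Theorem 4.1 is therefore known, in a sharper form.

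For $w\ne1$ the risk set remains a Markov chain along the road (Lemma A.2), but its jumps come from nonlinear urns. Haas and Miermont (2011) give scaling limits for non-increasing chains and their compositions, taking the asymptotics of the transition probabilities as a hypothesis. We work instead from an exact formula for the drift. Theorems 4.3 and 4.4 do not use the Markov property.

### 5.2 Urns, condensation and minima

The urn of Section 3 is of the type studied by Hill, Lane and Sudderth (1980). Haslegrave, Jordan and Yarrow (2020) apply such urn arguments at every location to obtain condensation in a preferential attachment graph. Part 1 of Proposition 6.1 below is an application of their method.

Lu, Li and Dunson (2018) deform the Chinese restaurant process by raising table sizes to a power. Their model has no spatial order. Perpetual changes of leader occur in the models of Freeman and Jordan (2020) and Björnberg, Mailler, Mörters and Ueltschi (2024), where they are driven by independent random fitnesses. A hotel's only advantage is its position, which the process itself generates.

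The iterated logarithm in Theorem 4.4 comes from a sum of partial minima on a logarithmic time scale. Lemma A.1 is a version of results of Grenander (1965), Höglund (1972), and Ghosh, Babu and Mukhopadhyay (1975). We prove the form needed here.

## 6 Extension to intermediate funds

The tail of the funds may lie above $e^{-x}$ in some places and below it in others. Extend $\phi(u)=\bar G(-\log u)$ by $\phi(0)=0$, and let $\mathcal Z$ be its set of fixed points in $[0,1]$.

**Proposition 6.1.** *Suppose that $G$ is continuous and $\mathcal Z$ is finite.*

1. *For each $t>0$, $R_n(t)/n$ converges almost surely to some $r(t)\in\mathcal Z$. Hence the empirical distribution of destinations converges weakly on $[0,\infty]$, almost surely, to a distribution supported on at most $\#\mathcal Z-1$ points.*

2. *Suppose also that $X$ has a density, continuous on $[0,\infty)$, with $0<g(0)<1$ and $g(x)\le Ce^{-\alpha x}$ for some $\alpha>1$. Then, almost surely,*
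$$\frac{K_n}{\log n}\to\int_0^\infty\phi'(r(t))\,dt\in(0,\infty).$$

Standard half-normal funds satisfy all these conditions. They produce hotels at the logarithmic rate of the Chinese restaurant process, although the limiting distribution has at most two atoms. The proof is in Appendix A.6.

## 7 Summary

The pilgrim process separates a phase of polynomial expansion from a phase of successive monopolies. The first is governed by the richest pilgrims and the second by the poorest. For exponential funds one formula describes the whole transition, with crossovers when $w-1$ has order $1/\log n$ and $1/\log\log n$.

We have not treated fluctuations of $K_n$ for $w\ne1$. Nor have we determined its growth for funds with tails heavier than every exponential, or for general funds whose hazard rate tends to one.

## Appendix A. Technical arguments

Positive constants $c,C$ may change from line to line. They never depend on $n$, $k$ or $t$. We often suppress the argument $t$. Throughout, $L=\log n$ and $\mu=w\zeta_{1+w}(\infty)$. The $s_j$ are as in Remark 1, so $R_n(t)>j$ if and only if $t<s_j$.

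### A.1 Compensators

Let $\Delta_k\ge0$ be $\mathcal F_{k+1}$-measurable, with $E(\Delta_k^2\mid\mathcal F_k)\le CE(\Delta_k\mid\mathcal F_k)<\infty$. The strong law for martingales (Williams, 1991, §§12.13–12.14) gives, almost surely,

$$\sum_{k<n}\Delta_k=(1+o(1))\sum_{k<n}E(\Delta_k\mid\mathcal F_k)+O(1). \tag{A.1}$$

We call the sum on the right the compensator. If $X$ has a density, this applies to $K_n$, whose compensator is $\sum_{k<n}\int_0^\infty g(H_k)\,dA_k$. Note that each $A_k$ is an increasing bijection of $[0,\infty)$.

For a function $h\ge0$ on $\{\rho,\rho+1,\ldots\}$, define

$$Q_n[h]=\sum_{k<n}\int_0^{T_{k+1}}h(b_k(t))\,dt=\sum_{j<n}h(a_j)\,s_j . \tag{A.2}$$

The two expressions agree because the successive pilgrims passing $t$ find $b_k(t)=a_0,a_1,\ldots$. In particular $Z_n=Q_n[1/b]$. By (2.2), the compensator is

$$\tilde Q_n[h]=\sum_{k<n}\int_0^\infty b_k\,h(b_k)\,\bar G(H_k)\,dA_k .$$

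Suppose that $bh(b)$ is bounded and that $\bar G(x+y)\le Ce^{-cy}\bar G(x)$ for $x,y\ge0$. For $t>s$ we have $H_k(t)\ge H_k(s)+A_k(t)-A_k(s)$. The increments of $Q_n[h]$ therefore satisfy

$$
\begin{aligned}
E(\Delta_k^2\mid\mathcal F_k)&=2\int_0^\infty h(b_k(s))\int_s^\infty h(b_k(t))\,\bar G(H_k(t))\,dt\,ds\\
&\le C\int_0^\infty h(b_k(s))\,\bar G(H_k(s))\,ds=CE(\Delta_k\mid\mathcal F_k),
\end{aligned}\tag{A.3}
$$

and (A.1) applies.

### A.2 Proof of Theorem 4.3

**Part 1.** Passing the last hotel costs at least $\log(a_k/\rho)$. If $Ee^X<\infty$, only finitely many pilgrims can afford this, by the Borel–Cantelli lemma. If $Ee^X=\infty$, then for each $t$ we have $X_{k+1}>t/\rho+\log(a_k/\rho)\ge H_k(t)$ infinitely often.

**Part 2.** Put $\delta=w/3$, $p_k=\bar G(\log a_k)$, and

$$m_n=\sum_{k<n}p_k=E\min(e^X,n)+O(1)\to\infty .$$

The function $\bar G(\log x)$ is regularly varying. Hence the convergence in the hypothesis is locally uniform in $y$, and Potter's bounds give

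$$C^{-1}e^{-\delta|y-x|}\le e^{w(y-x)}\,\bar G(y)/\bar G(x)\le Ce^{\delta|y-x|} \tag{A.4}$$

for $x,y\ge\min(0,\log\rho)$ (Bingham, Goldie and Teugels, 1987, Theorems 1.5.2 and 1.5.6).

*Records.* Let $0=\ell_0<\ell_1<\cdots$ be the successive values of $M_n$. Given the history up to record $i-1$, the law of $(\ell_i-\ell_{i-1})/\rho$ is a mixture of the laws of $X-x$ given $X>x$, over levels $x\ge\log(a_{i-1}/\rho)$. By (A.4) these laws have uniformly exponential tails, and their means tend to $1/w$ as $x\to\infty$. The martingale strong law gives $\ell_i\sim\rho i/w$.

If $M_n=\ell_i$, then $s_j\ge\ell_{i-j}$. So $s_j/M_n\to1$ for each fixed $j$. By (A.1)–(A.3) and dominated convergence,

$$\tilde Q_n[h]/M_n\to\sum_{j\ge0}h(a_j) \tag{A.5}$$

whenever this sum is finite and $bh(b)$ is bounded.

*Comparison with $m_n$.* On pairs $(k,t)$ with $k<n$, define

$$d\nu_n=p_ke^{-wA_k}\,dA_k,\qquad f=e^{wA_k}\,b_k^{-w}\,\bar G(H_k)/p_k .$$

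Then $\nu_n$ has total mass $m_n/w$, and $\int f\,d\nu_n=\tilde Q_n[b^{-1-w}]$. Since $H_k=\log a_k+A_k-\log b_k$, (A.4) gives

$$\max(f,1/f)\le C(b_ke^{A_k})^\delta .$$

Fix an integer $B\ge1$ and split $\int|f-1|\,d\nu_n$ into three regions. The constants $C$ below do not depend on $B$.

- Where $A_k\le B$ and $\log b_k\le B$, we have $f\to1$ uniformly as $k\to\infty$. The contribution is $o(m_n)$.
- Where $A_k>B$ and $\log b_k\le A_k$, we have $1+f\le Ce^{2\delta A_k}$. The contribution is at most $Ce^{-\delta B}m_n$.
- Where $\log b_k>\max(B,A_k)$, we have $1+f\le Cb_k^{2\delta}f$. The contribution is at most $C\tilde Q_n[b^{-1-\delta}\mathbf 1\{b>e^B\}]$, which by (A.5) is eventually at most $Ce^{-\delta B}M_n$.

Letting $B\to\infty$ gives $\tilde Q_n[b^{-1-w}]=m_n/w+o(m_n+M_n)$. By (A.5) the left side is asymptotic to $\zeta_{1+w}(\infty)M_n$. Hence $M_n\sim m_n/\mu$.

**Part 3.** The hypotheses imply those of part 2, and Karamata's theorem gives $m_n\sim n\bar G(\log n)/(1-w)$. We first show that $Z_n\sim M_n\log n$.

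Fix $0<\epsilon<1/2$, put $u_n=(1-2\epsilon)m_n/\mu$, and consider $(1-\epsilon)n\le k\le n$. Since $p_k$ is non-increasing, $m_k\ge(1-\epsilon)m_n$. By part 2 and $\ell_i\sim\rho i/w$, at least $cm_n$ record values lie in $(u_n,M_k]$ for large $n$. So $b_k(u_n)\ge cm_n$, and (2.1) gives

$$H_k(u_n)\le\log\{n/b_k(u_n)\}+C .$$

Fix $v\in(w,1)$ and an integer $q$. Divide this range of pilgrims into $q$ consecutive blocks of nearly equal length. For fixed $y\in(0,1]$, the number in a block with funds above $yL+\log L$ is binomial with mean $n^{1-wy+o(1)}$. By Chernoff's bound and the Borel–Cantelli lemma, it eventually exceeds $n^{1-vy}$.

If $b_k(u_n)\ge\min(\rho,1)\,n^{1-y}$ at the start of the block, all these pilgrims pass $u_n$. Applying this to successive blocks with $y=1,v,\ldots,v^{q-1}$ gives $R_n(u_n)\ge n^{1-v^q}$. Now

$$u_n\,\zeta_1(R_n(u_n))\le Z_n\le M_n\,\zeta_1(n),$$

and $\epsilon$ and $q$ are arbitrary. Therefore $Z_n\sim M_n\log n$.

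The compensators of $K_n$ and $wZ_n$ differ by $\sum_{k<n}\int(g-w\bar G)(H_k)\,dA_k$. Choose $B$ so that $|g-w\bar G|\le\epsilon\bar G$ on $(B,\infty)$. The region $H_k>B$ then contributes at most $\epsilon$ times the compensator of $Z_n$.

Where $H_k\le B$, we have $b_k\ge e^{-B}a_k>\rho$ for large $k$. This region lies in $[0,M_k)$ and has $dA_k$-measure at most $e^BM_k/a_k$. Since $m_n$ is regularly varying with positive index, $\sum_{k<n}M_k/a_k=O(M_n)=o(Z_n)$. By (A.1), $K_n\sim wZ_n$. ∎

### A.3 Proof of Theorem 4.4

Let $N(t)$ be the label of the first pilgrim to stop in $(0,t]$. Until he does so, $H_k(t)=t/a_k$. Thus $N(t)=\min\{i:a_{i-1}X_i\le t\}$.

**Lemma A.1.** *Suppose that $\log\bar G(x)=-wx+O(x^2)$ on $[0,t_*/\rho]$, and put*

$$S(y)=\int_0^{t_*}\min\{y,\log N(t)\}\,dt .$$

*Then $ES(y)=w^{-1}\log(1+y)+O(1)$ and $\operatorname{var}S(y)\le C\log(2+y)$. Almost surely, $S(y)\sim w^{-1}\log y$ as $y\to\infty$.*

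*Proof.* Multiplying the probabilities $\bar G(t/a_{i-1})$ gives, for $t\le t_*$ and $u\ge0$,

$$\operatorname{pr}(\log N(t)>u)=\exp\{-wtu+O(t)\}. \tag{A.6}$$

Let $Y(u)$ be the minimum of $t_*$ and the variables $a_{i-1}X_i$ with $i\le e^u$. Then $S(y)=\int_0^yY(u)\,du$. By (A.6),

$$EY(u)=\frac1{w(1+u)}+O\{(1+u)^{-2}\},\qquad EY(u)^2\le C(1+u)^{-2}.$$

This gives the mean of $S(y)$.

For $u\le v$, define $Y(u,v)$ in the same way using $e^u<i\le e^v$. It is independent of $Y(u)$ and is at least $Y(v)$. Its mean satisfies the same estimate, with $v-u$ in place of $u$. For $u\le v/2$ it follows that

$$\operatorname{cov}\{Y(u),Y(v)\}\le EY(u)\,\{EY(u,v)-EY(v)\}\le C(1+v)^{-2}.$$

For $v/2<u\le v$, the covariance is at most $EY(u)^2\le C(1+v)^{-2}$. Integration gives the variance bound. The strong law follows from Chebyshev's inequality along $y=\exp(j^2)$ and the monotonicity of $S$. ∎

Under the hypotheses of the theorem, $-x^{-1}\log\bar G(x)$ is continuous with values in $(1,\infty]$. It tends to $w$ at zero and has lower limit at least $\alpha$ at infinity. Hence there is $\kappa\in(0,1]$ such that

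$$\bar G(x)\le e^{-(1+\kappa)x},\qquad g(x)\le Ce^{-(1+\kappa)x}\qquad(x\ge0).$$

Choose $t_*\in(0,1]$ with $\bar G(t_*/\rho)>0$, so that Lemma A.1 applies. Fix $t\in(0,t_*]$. Below, $\Xi$ denotes a non-negative random variable that may change from line to line. It does not depend on the time indices, and $E\Xi\le C$ uniformly in $t$.

**The log odds.** For $k\ge N=N(t)$, put

$$\eta_k=\sum_{i=1}^{D_k-1}\frac1i-\zeta_1(R_k)=\log\frac{D_k}{b_k}+O(1).$$

This increases by $1/D_k$ if the next pilgrim stops in $(0,t]$, and otherwise decreases by $1/b_k$. Its conditional drift is

$$\beta_k=\frac{G(H_k)}{D_k}-\frac{\bar G(H_k)}{b_k}=\frac{1-(a_k/b_k)\bar G(H_k)}{D_k}\ge\frac{1-(b_k/a_k)^\kappa}{D_k}\ge\frac\kappa{a_k}.$$

The squared increments sum to at most $\pi^2/6+\zeta_2(\infty)$. By Doob's inequality, simultaneously for all $N\le j\le k$,

$$\log\frac{D_k}{b_k}-\log\frac{D_j}{b_j}=\sum_{i=j}^{k-1}\beta_i+O(\Xi). \tag{A.7}$$

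Consequently $\sigma=\min\{k:D_k\ge b_k\}$ is finite. Also $\sigma\ge N$ and $1\le D_\sigma/b_\sigma\le1+1/\rho$.

Put $\pi_k=D_k/a_k$ for $k<\sigma$, and $\pi_k=b_k/a_k$ for $k\ge\sigma$. Comparing times $k$ and $\sigma$ in (A.7) gives

$$\pi_k\le\min\bigl\{1,\ \exp(\Xi-\kappa|\log(a_k/a_\sigma)|)\bigr\},\qquad\text{and hence}\qquad\sum_k\frac{\pi_k^\kappa}{a_k}\le\Xi . \tag{A.8}$$

**Before and after $\sigma$.** For $k<\sigma$ we have $b_k>a_k/2$, so (2.1) gives $H_k=\pi_k+O(\pi_k^2+1/a_k)$. Therefore

$$\frac{g(H_k)}{b_k}=\frac{w+O(\pi_k+1/a_k)}{a_k}\quad(k<\sigma),\qquad\beta_k=\frac{w-1+O(\pi_k+1/D_k)}{a_k}\quad(N\le k<\sigma).$$

For $k\ge\sigma$, the choice of $\kappa$ gives

$$\{g(H_k)+\bar G(H_k)\}/b_k\le C\pi_k^\kappa/a_k . \tag{A.9}$$

The probability that $D_k$ increases is $G(H_k)\ge D_k/a_k$, so

$$E\sum_{k\ge N}\frac1{a_kD_k}\le E\sum_{k\ge N}\frac{G(H_k)}{D_k^2}\le\sum_{d\ge1}\frac1{d^2}.$$

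Together with (A.8), this shows that all the error terms above have sum $O(\Xi)$. Take $j=N$ and $k=\sigma$ in (A.7). Since $D_N=1$ and $b_N=a_{N-1}$, we obtain

$$(w-1)\log\sigma=w\log N+O(\Xi). \tag{A.10}$$

**Part 2.** By (A.8) and (A.9), the compensator $\sum_{k<n}\bar G(H_k)/b_k$ of $\zeta_1(R_n(t))$ is almost surely bounded. Thus only finitely many pilgrims pass $t$. This holds for every rational $t\in(0,t_*]$, so $T_n\to0$.

**Part 1.** The estimates above give, uniformly in $n\ge1$,

$$\sum_{k<n}\frac{g(H_k)}{b_k}=w\log\min(n,\sigma)+O(\Xi)=\frac{w^2}{w-1}\min\Bigl\{\frac{w-1}wL,\ \log N(t)\Bigr\}+O(\Xi).$$

Integrate over $t\in(0,t_*]$. The integrated error bound has finite mean and does not depend on $n$. So the number of hotels in $(0,t_*]$ has compensator

$$\frac{w^2}{w-1}\,S\Bigl(\frac{w-1}wL\Bigr)+O(1)\sim\frac w{w-1}\log\log n$$

almost surely, by Lemma A.1. There are finitely many hotels beyond $t_*$, so (A.1) proves part 1.

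**Part 3.** Fix $B>0$ and an integer $q$, and divide $(0,B/L]$ into $q$ equal cells. Let $t=x/L$ be the right endpoint of a cell. By (A.6) and (A.10), $L^{-1}\log\sigma$ converges in distribution to an exponential variable of rate $(w-1)x$. This limit has no atom at one, so (A.8) gives $\pi_n\to0$ in probability. Equivalently, $D_n(t)/n-\mathbf 1\{\sigma\le n\}\to0$ in probability.

Fix $0<\delta<1/2$. With probability tending to $1-e^{-(w-1)B}$, some cell holds more than $(1-\delta)n$ pilgrims. With probability tending to $e^{-(w-1)B}$, all the cells together hold fewer than $\delta n$.

Finally, $g(H_k)/b_k\le Ce^{-H_k}/b_k\le C/a_k$. Pilgrim $k+1$ therefore founds a hotel in a given cell with conditional probability at most $CB/(qLa_k)$. The probability that some cell contains two hotels by time $n$ is at most $CB^2/q$, where $C$ does not depend on $B$ or $q$.

Letting $q\to\infty$ replaces "some cell" by "some hotel in $(0,B/L]$". Letting $B\to\infty$ then shows that the largest share tends to one, and the statement for fixed $B$ identifies the limiting law of its position. ∎

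### A.4 Proof of Theorem 4.1

The funds are now exponential of rate $w$. All constants, including those in (A.3) and Lemma A.1, are uniform for $w$ in a fixed compact subset of $(0,\infty)$.

**Lemma A.2.** *The process $(R_n(t))_{t\ge0}$ is a Markov chain. Its rates $\lambda(r,d)$ of jumping from $r$ to $r-d$ do not depend on $n$, and they satisfy*

$$\lambda(r+1,d)=\lambda(r,d)\Bigl(1-\frac d{a_r}\Bigr)^w+\lambda(r,d-1)\Bigl\{1-\Bigl(1-\frac{d-1}{a_r}\Bigr)^w\Bigr\}+\frac w{a_r}\mathbf 1\{d=1\}, \tag{A.11}$$

*where a term containing $\lambda(r,i)$ is omitted unless $1\le i\le r$. Moreover,*

$$\sum_d\lambda(r,d)=w\zeta_1(r),\qquad\sum_d\lambda(r,d)\{\zeta_w(r)-\zeta_w(r-d)\}=w\zeta_{1+w}(r). \tag{A.12}$$

*Proof.* Form the joint density of $T_1,\ldots,T_n$ by multiplying the conditional laws (2.2). The toll factors multiply to $e^{-wZ_n}$. Group the remaining factors by hotel.

At a given hotel, list in order of label the $r$ pilgrims who reach its position. Those before the founder contribute the factor one. If $j$ of them precede the founder, he contributes $w/a_j$. Each later pilgrim, preceded by $i$ arrivals of whom $d$ stayed, contributes $(1-d/a_i)^w$ if he passes and the complementary probability if he stays.

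The product depends only on the pattern of stays and passes. Its sum over all patterns with at least one stay is $\sum_{j<r}w/a_j=w\zeta_1(r)$. Since $wZ_n=\int w\zeta_1(R_n(t))\,dt$, the joint density is that of a Markov jump process on subsets of $\{1,\ldots,n\}$ with these products as rates. Summing over patterns with $d$ stays gives $\lambda(r,d)$, and considering the last arrival gives (A.11).

For the last identity, add one arrival to a pattern with $r$ arrivals and $d\ge1$ stays. The quantity $\zeta_w(r)-\zeta_w(r-d)$ changes by

$$a_r^{-w}-(a_r-d)^{-w}\,\mathbf 1\{\text{he passes}\},$$

which has mean zero. The new pattern, in which he is the founder, contributes $(w/a_r)\,a_r^{-w}$. Induction on $r$ completes the proof. ∎

**Lemma A.3.** *For each $n$ there is a random variable $U^*\ge0$ with $E(U^*)^2\le C\zeta_w(n)$ such that, for $0\le j<n$,*

$$\frac{\zeta_w(n)-\zeta_w(j)-U^*}{\mu}\le s_j\le\frac{\zeta_w(n)-\zeta_w(j)+U^*}{w\zeta_{1+w}(j+1)} . \tag{A.13}$$

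*Proof.* By (A.12),

$$U(t)=\zeta_w(R_n(t))-\zeta_w(n)+w\int_0^t\zeta_{1+w}(R_n(s))\,ds$$

is a martingale in $t$. Its terminal value is $U(\infty)=wQ_n[b^{-1-w}]-\zeta_w(n)$.

Since $\bar G(H_k)=(b_k/a_k)^we^{-wA_k}$, we also have $w\tilde Q_n[b^{-1-w}]=\zeta_w(n)$. So the terminal value is a martingale in $n$, and (A.3) gives $EU(\infty)^2\le C\zeta_w(n)$. The process $|U|$ is dominated by $\zeta_w(n)+wQ_n[b^{-1-w}]$, so Doob's inequality gives the stated bound for $U^*=\sup_t|U(t)|$.

The lower bound in (A.13) follows from $U(s_j)\ge-U^*$ and $R_n(s_j)\le j$. The upper bound follows from $U(t)\le U^*$ and $R_n(t)\ge j+1$ for $t<s_j$. ∎

For $w>1$ we also need an estimate near the origin that remains uniform as $w\downarrow1$.

**Lemma A.4.** *For $0<t\le1$, put $W_k=\zeta_w(k)-\zeta_w(R_k(t))$ and $N=N(t)$. Then $W_N=a_{N-1}^{-w}$ and*

$$E\bigl(|\log(W_n/W_N)|\,;\ N\le n\bigr)\le C .$$

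*Proof.* Condition on $\mathcal F_N$, with $N\le n$. Take $k\ge N$ and drop the subscript $k$. The next pilgrim passes $t$ with probability $p'=pe^{-wA}$, where $p=(b/a)^w$. The increment of $W$ is $a^{-w}-b^{-w}\mathbf 1\{\text{he passes}\}$.

Since $A\le1/b\le1/\rho$, this increment has conditional mean $a^{-w}(1-e^{-wA})\le Cp'b^{-1-w}$. Each pass increases $b$ by one, so

$$EW_n\le W_N+C\sum_{j\ge N-1}a_j^{-1-w}\le CW_N .$$

Next we bound the drift of $\log W$ from below. Replacing $p'$ by the larger value $p$ only decreases this drift. With passing probability $p$, the increment of $W$ has mean zero and variance $(1-p)(ab)^{-w}$. One step multiplies $W$ by at least $\{\rho/(\rho+1)\}^w$, and $\log(1+x)\ge x-Cx^2$ on the corresponding range. The drift of $\log W$ is therefore at least

$$-\frac{C(1-p')}{(ab)^wW^2}.$$

By Jensen's inequality, $W\ge\int_b^ax^{-w}dx\ge(ab)^{(1-w)/2}\log(a/b)$. With $z=\tfrac12\log(a/b)$, it follows that

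$$(ab)^wW^2\ge ab\log^2(a/b)=D^2\Bigl(\frac z{\sinh z}\Bigr)^2\ge\rho(\rho+D)\log^2(1+D/\rho).$$

The last step holds because, for fixed $D$, the quantity $z$ is largest when $b=\rho$.

Now $1-p'$ is the probability that $D$ increases by one. Summing over $k$ gives

$$E\log(W_n/W_N)\ge-C\sum_{d\ge1}\frac1{(\rho+d)\log^2(1+d/\rho)}\ge-C .$$

The inequality $|\log x|\le2x-\log x$ completes the proof. ∎

**Proof of the theorem.** Let $w=w_n$. By passing to subsequences we may assume that $w_n$ converges, and that $(w_n-1)L$ is either bounded above or tends to infinity. Write $k_n=k_n(w_n)$ and

$$z_n=\frac1\mu\sum_{j<n}\frac{\zeta_w(n)-\zeta_w(j)}{a_j}=\frac1\mu\sum_{i<n}\frac{\zeta_1(i+1)}{a_i^w}=\frac1\mu\sum_{j=1}^n\frac{\log j}{j^w}+O(\zeta_w(n)).$$

Thus $wz_n$ is the first term of $k_n$, up to $O(\zeta_w(n))$. Since $\mu-w\zeta_{1+w}(j+1)=O\{(1+j)^{-w}\}$, (A.13) gives, simultaneously for all $m\le n$,

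$$\sum_{j<m}\frac{s_j}{a_j}=\frac1\mu\sum_{j<m}\frac{\zeta_w(n)-\zeta_w(j)}{a_j}+O\{U^*\zeta_1(m)+\zeta_w(n)\}. \tag{A.14}$$

*Case 1: $(w-1)L$ is bounded above.* Here $\zeta_w(n)\to\infty$. The indices above $\sqrt n$ carry a fraction of $\zeta_w(n)$ that is bounded away from zero, so $k_n\ge cL\zeta_w(n)$. The second term of $k_n$ is at most $wL$ and is negligible. Taking $m=n$ in (A.14),

$$Z_n=z_n+O_p\{L\zeta_w(n)^{1/2}+\zeta_w(n)\}.$$

Hence $wZ_n/k_n\to1$ in probability.

*Case 2: $\epsilon L\to\infty$, where $\epsilon=w-1$.* Put $\gamma=\log(2+1/\epsilon)$. In this case

$$\zeta_w(n)\le C/\epsilon,\qquad U^*=O_p(\epsilon^{-1/2}),\qquad k_n\ge c\{\epsilon^{-2}+\epsilon^{-1}\log(\epsilon L)\}.$$

We split the integral defining $Z_n$ at $t=1$.

The tail sum $\tau(r)=\zeta_w(\infty)-\zeta_w(r)$ lies between $a_r^{-\epsilon}/\epsilon$ and $a_r^{-\epsilon}(1/\epsilon+1/\rho)$. So $-\log\tau(r)=\epsilon\zeta_1(r)+O(\gamma)$. Also $\tau(R_n(t))=\tau(n)+W_n$, which is within a factor two of $\max\{\tau(n),W_n\}$. Lemma A.4 therefore gives, for $t\le1$,

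$$E\Bigl|\zeta_1(R_n(t))-\min\Bigl\{L,\ \frac w\epsilon\log N(t)\Bigr\}\Bigr|\le\frac{C\gamma}\epsilon . \tag{A.15}$$

On the event $N(t)>n$ no lemma is needed, since both terms equal $L+O(1)$. Integrating and applying Lemma A.1 with $t_*=1$,

$$\int_0^1\zeta_1(R_n(t))\,dt=\frac w\epsilon\,S\Bigl(\frac{\epsilon L}w\Bigr)+O_p\Bigl(\frac\gamma\epsilon\Bigr)=\frac{\log(\epsilon L)}\epsilon+O_p\Bigl(\frac{\gamma+\log^{1/2}(\epsilon L)}\epsilon\Bigr).$$

For the rest of the road, take $m=R_n(1)$. By (A.6) and (A.15), $\zeta_1(m)=O_p(\gamma/\epsilon)$. For $j\ge m$ we have $s_j\le1$, so (A.13) gives

$$\zeta_w(n)-\zeta_w(j)\le(1+\mu+U^*)\min\{1,\tau(j)\}.$$

Splitting the sum at $a_j^\epsilon=2+1/\epsilon$ shows that $\sum_j\min\{1,\tau(j)\}/a_j=O(\gamma/\epsilon)$. Thus the terms with $j\ge m$ contribute $O_p(\gamma\epsilon^{-3/2})$ to $z_n$. By (A.14),

$$\int_1^\infty\zeta_1(R_n(t))\,dt=\sum_{j<m}\frac{s_j-1}{a_j}=z_n+O_p(\gamma\epsilon^{-3/2}).$$

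All the errors are $o_p(k_n)$, whether $\epsilon$ tends to zero or to a positive limit. Again $wZ_n/k_n\to1$ in probability.

*From tolls to hotels.* By (A.12), the number of hotels in $(0,t]$ minus $w\int_0^t\zeta_1(R_n(s))\,ds$ is a martingale in $t$. Its predictable variation equals the subtracted term. Stopping when this reaches $2k_n$ gives, for $\delta>0$,

$$\operatorname{pr}(|K_n-wZ_n|>\delta k_n)\le\frac2{\delta^2k_n}+\operatorname{pr}(wZ_n\ge2k_n)\to0 . \tag{A.16}$$

This proves the theorem. ∎

### A.5 Proof of Proposition 4.2

Theorem 4.3 gives $M_n\sim\zeta_w(n)/\mu$. By (A.13), $s_{\lfloor un\rfloor}/M_n\to1-u^{1-w}$ in probability for $0<u<1$. Inverting this relation gives the first claim.

Suppose that $d=1$, or that $\lambda(r,d-1)\to1/(d-1)$ as $r\to\infty$. Then (A.11) becomes

$$\lambda(r+1,d)=\lambda(r,d)\Bigl\{1-\frac{wd+o(1)}r\Bigr\}+\frac{w+o(1)}r,$$

which implies $\lambda(r,d)\to1/d$. By induction this holds for every $d$.

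The jumps of size $d$ along the road have total compensator $\int_0^{M_n}\lambda(R_n(t),d)\,dt$. This is asymptotic to $M_n/d$, because $s_j/M_n\to1$ for each fixed $j$. The stopping argument of (A.16) gives the second claim. ∎

### A.6 Proof of Proposition 6.1

**Part 1.** Put $r_n=b_n(t)/a_n$. By (2.1), $0\le r_n-e^{-H_n}\le t/a_n$. Hence

$$r_{n+1}-r_n=\frac{\phi(r_n)-r_n+o(1)+\xi_{n+1}}{a_{n+1}},$$

where the $\xi_n$ are bounded martingale differences. The series $\sum\xi_n/a_n$ converges almost surely. So $r_n$ can cross a closed interval disjoint from $\mathcal Z$ against the drift only finitely often, and it therefore converges. Its limit lies in $\mathcal Z$ because $\sum1/a_n=\infty$. Convergence at rational $t$, with monotonicity in $t$, gives the weak limit.

**Part 2.** The derivative $\phi'(u)=g(-\log u)/u$ is continuous on $[0,1]$, with $\phi'(0)=0$. Pilgrim $n+1$ founds a hotel with conditional probability

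$$\frac1{a_n}\int_0^\infty\phi'(e^{-H_n(t)})\,e^{-A_n(t)}\,dt .$$

Almost surely, the integrand tends to $\phi'(r(t))$ for almost every $t$, since $A_n(t)\to0$ wherever $r(t)>0$. It is bounded by $C\exp\{-(t-M)^+/\rho\}$, where $M=\sup_nM_n$ is finite by Theorem 4.3. Dominated convergence and (A.1) give the stated limit and its finiteness.

For positivity, note that $\phi'(1)=g(0)<1$, and choose $\delta>0$ with $\phi(u)>u$ on $[1-\delta,1)$. Put $V_n=(D_n(t)+t)/a_n$, so that $V_n\ge1-e^{-H_n}$. While $V_n\le\delta$, the next pilgrim stops in $(0,t]$ with probability at most $V_n$. Hence $V_n$, stopped when it first exceeds $\delta$, is a non-negative supermartingale starting from $t/\rho$.

With probability at least $1-t/(\rho\delta)$, it never exceeds $\delta$. On that event $r=1$ on $(0,t]$, and the limit is at least $g(0)t>0$. Letting $t\downarrow0$ completes the proof. ∎
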